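# Efficiently Growing Training Sets under Arbitrary Monotone Labeling and Validation Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned selectivity estimators can be built by labeling example queries in rounds and cross-validating after each round. Dutt, Wang, Narasayya and Chaudhuri proved that a geometric schedule costs at most $(1+\sqrt\lambda)^2$ times the optimum, where $\lambda$ is the share of validation in the optimal cost. Their theorem requires both costs to be linear, with a known ratio. We remove these requirements and lower the factor in expectation. For arbitrary nondecreasing costs, our randomized schedule has expected ratio at most $1+2\sqrt\lambda+\lambda/3$. It needs only the next validation cost and the ability to pause labeling.

The overhead is governed by the area $W$ under the curve of validation cost against total cost. Take any pair of cost functions for which a single label and a single validation cost $o(\sqrt W)$. We show that the best asymptotic multiple of $\sqrt W$ that can be guaranteed is $2$ in expectation and $2\sqrt2$ on every run, and we determine the whole trade-off between the two. The lower bounds hold even when the costs are known in advance. A variant of our schedule keeps the general ratio and attains the optimal expected ratio for linear costs, which is $1+\sqrt{2\lambda}+O(\lambda)$.

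## 1. INTRODUCTION

A supervised selectivity estimator needs labeled queries, and each label is obtained by evaluating a query on data. The number of labels needed to reach a target accuracy is not known beforehand. One therefore alternates between labeling and *checking*, that is, cross-validating a model on the examples labeled so far. Rare checks waste labels, and frequent checks waste training time.

### 1.1 Schedules for iterative training

Dutt et al. [9] balance these losses with a geometric schedule, *IterTrain*. Their main theorem assumes that both costs are proportional to the number of examples, with a known ratio $r$. It gives the approximation factor $(1+\sqrt\lambda)^2$, where $\lambda=1/(r+1)$.

Linearity is a real restriction. Training has start-up costs and need not scale linearly. The approximate labeling method of [9] itself spends very different amounts on different queries. When the costs grow at different rates, a geometric schedule can have an overhead of the wrong order of magnitude, and randomizing its starting point does not repair this.

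### 1.2 Contributions

**A smaller factor for all monotone costs.** Our algorithm *AreaTrain* has expected ratio at most
$$1+2\sqrt\lambda+\lambda/3\;<\;(1+\sqrt\lambda)^2$$
for all nondecreasing costs (Theorem 1). Here $\lambda$ is measured only at the unknown optimal size. The algorithm is told neither $\lambda$ nor future labeling costs. It must know the next validation cost and be able to pause labeling. The ratio follows from a finer additive bound in terms of an area $W$.

**Optimality for each pair of costs.** Suppose that $W$ is unbounded and that one more example changes the costs by $o(\sqrt W)$. Then no schedule guarantees an asymptotic multiple of $\sqrt W$ below $2$ in expectation, or below $2\sqrt2$ on every run. If a check also costs $o(\sqrt W)$, AreaTrain attains each of these constants and the whole trade-off curve between them (Theorem 2).

**No loss on linear costs.** A variant keeps the general ratio and has exactly the optimal expected ratio for linear costs (Theorem 3). At $r=100$ the guaranteed overhead drops from 20.9% to an expected 14.4%. Passing to expectation is necessary: for linear costs and large budgets, the every-run factor of [9] cannot be lowered (Proposition 1).

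**Organization.** Section 2 recalls the known guarantees and Section 3 defines the problem. Section 4 presents and analyzes the algorithm. Section 5 proves its optimality, and Section 6 returns to linear costs. Section 7 discusses related work and Section 8 concludes.

## 2. BACKGROUND

### 2.1 The guarantee for IterTrain

IterTrain checks at sizes $s_0,cs_0,c^2s_0,\ldots$, following Provost et al. [16] and Huang et al. [11]. Labels are reused across rounds, while every check is paid for in full. For linear costs, its ratio is at most $c+\lambda c/(c-1)$. Choosing $c=1+\sqrt\lambda$ gives Theorem 1 of [9].

### 2.2 Existing randomized schedules

With free labels ($\lambda=1$), the problem is *online bidding*. Its optimal deterministic and randomized ratios are $4$ and $e$ [4]. The randomized algorithm shifts a geometric sequence by a uniform random exponent, a device from linear search [2, 10, 12]. The trade-off between expected and every-run ratios in online bidding was recently determined by Basiak et al. [1] and Kraakman et al. [14].

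For linear costs with known $r$, the same device routinely gives IterTrain the expected ratio
$$\rho(\lambda)=\min_{c>1}\frac{c-1+\lambda}{\ln c}. \tag{1}$$
Differentiation shows that the minimizer is $c=\rho$, and that $\rho\in(1,e]$ solves $\rho\ln\rho-\rho+1=\lambda$. We treat (1), as well as the published factor, as a baseline.

## 3. PROBLEM DESCRIPTION

### 3.1 Notations

As in [9], the order of the examples is fixed and at most $m$ are available. Labeling the first $s$ examples costs $C_1(s)\ge0$. A check on them costs $C_2(s)>0$. Both functions are nondecreasing. They are *linear* if both are proportional to $s$. Put $T_s=C_1(s)+C_2(s)$ and
$$W_s=\sum_{j=2}^{s}C_2(j-1)\bigl(C_1(j)-C_1(j-1)\bigr)+\tfrac12C_2(s)^2. \tag{2}$$

To interpret (2), plot the points $P_s=(C_1(s),C_2(s))$ in a plane with coordinates $(L,V)$, and let $T=L+V$. The *staircase* starts at $(C_1(1),0)$ and rises to $P_1$. It goes from each $P_s$ to $P_{s+1}$ first horizontally and then vertically. Along the staircase, $W=\int V\,dT$ takes the value $W_s$ at $P_s$. Note that $W\ge V^2/2$ everywhere.

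### 3.2 Problem Statement

There is an unknown $s^*\le m$ such that a check at size $s$ passes exactly when $s\ge s^*$. This is also the model of the proof in [9]. A run ends at its first passing check. Its cost $C$ is all the labeling work done plus the cost of all its checks. The costs and $s^*$ do not depend on the algorithm's coins.

Our algorithms observe labeling work as it is spent, and may pause it to run a check. They know $C_2(s+1)$ once $s$ examples are labeled.

Our lower bounds allow full knowledge of $C_1$, $C_2$ and $m$. An algorithm sees only failures until it stops, so for fixed coins it follows a fixed list of sizes. Dropping redundant checks and postponing unneeded labels never increases its cost. It therefore suffices to consider *schedules*, which are increasing lists of sizes ending in $m$, and distributions over them.

### 3.3 Evaluation metrics

The optimum is $C_{opt}=T_{s^*}$. The *ratio* of a run is $C/C_{opt}$ and its *overhead* is $C-C_{opt}$. For general costs we set
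$$r=\frac{C_1(s^*)}{C_2(s^*)},\qquad \lambda=\frac1{r+1}=\frac{C_2(s^*)}{C_{opt}}.$$
For linear costs this agrees with [9].

## 4. EFFICIENT SCHEDULING OF CHECKS

### 4.1 Proposed Algorithm: AreaTrain

We move along the cost curve according to an artificial time $\theta$, and check once per unit of this time.

A *clock* is a polygonal path $(L(\theta),V(\theta))$, $-\infty<\theta\le\theta_m$, with the following properties. Both coordinates are nonnegative, nondecreasing, continuous and piecewise smooth. The path visits $P_1,\ldots,P_m$ at times $0=\theta_1\le\cdots\le\theta_m$. Finally, the integral
$$A(\theta)=\int_{-\infty}^{\theta}V(\tau)\,d\tau$$
is finite. For $\theta\ge0$, the labeling work done by time $\theta$ is $L(\theta)$.

To *run* a clock, draw $U$ uniformly from $[0,1)$ and call the points of $U+\mathbb Z$ *ticks*. Check size $s<m$ at the first tick in $[\theta_s,\theta_{s+1})$, if there is one. Check size $m$ at time $\theta_m$.

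AreaTrain has a parameter $b\in(0,1]$, with default $b=1$. It runs the clock on the staircase defined by
$$A=\sqrt{W/b+V^2/2},\qquad d\theta=dA/V. \tag{3}$$
Let $k=\sqrt{(1+b)/(2b)}$. On the first segment $A=kV$, so $\theta\to-\infty$ and $A\to0$ at the start of the path. Hence (3) does define a clock. On a horizontal segment, $\theta-A/V$ is constant. On a vertical segment, $A^2-k^2V^2$ and $\theta-k\ln(A+kV)$ are constant. This gives Algorithm 1.

---

**Algorithm 1** *AreaTrain*

**Inputs:** maximum number of examples $m$, parameter $b$

1. Draw $U$. Label one example. Set $\theta\leftarrow0$ and $A\leftarrow kC_2(1)$.
2. **For** $s=1,\ldots,m-1$:
   - (a) Label example $s+1$. Per unit of work, raise $A^2$ by $C_2(s)/b$. Raise $\theta$ by $1/C_2(s)$ times the increase in $A$.
   - (b) Set $A_+\leftarrow\sqrt{A^2+k^2(C_2(s+1)^2-C_2(s)^2)}$. Raise $\theta$ by $k\ln\frac{A_++kC_2(s+1)}{A+kC_2(s)}$, and set $A\leftarrow A_+$.
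   - (c) During (a) and (b), when $\theta$ first reaches a tick in $[\theta_s,\theta_{s+1})$, pause and check the first $s$ examples. If the check passes, **return** the model.
3. Check all $m$ examples and **return** the model.

---

### 4.2 Bounding the cost of a clock

The difficulty is that the costs beyond $s^*$ are arbitrary, while the bound may depend only on the costs up to $s^*$. The next lemma gives a condition under which later costs cannot hurt. Primes denote derivatives in $\theta$.

**LEMMA 1.** *Suppose that a clock satisfies*
$$T'\le b\,(2A-V') \tag{4}$$
*wherever the derivatives exist. Let $A^*=A(\theta_{s^*})$ and $V^*=C_2(s^*)$. Then running the clock gives*
$$\mathbb E[C]\le C_{opt}+(1+b)A^*+\tfrac b3V^*,$$
*and every run has $C\le C_{opt}+(1+2b)A^*+(1+b)V^*$.*

PROOF. Write $\theta^*=\theta_{s^*}$. Let $\theta^*+u$ be the first tick at or after $\theta^*$, so that $u$ is uniform on $[0,1)$. Checks before time $\theta^*$ have size below $s^*$. The next check takes place at time $\theta^*+h$, where $h=\min(u,\theta_m-\theta^*)$. It has size at least $s^*$ and passes. A check at time $\tau$ costs at most $V(\tau)$. Therefore
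$$C\le T(\theta^*+h)+F,\qquad F=\sum_{j\ge1}V(\theta^*+u-j). \tag{5}$$

*Failed checks.* Integrating over $u$ gives $\mathbb E[F]=A^*$. Each term $V(\tau)$ of $F$ is at most the integral of $x\mapsto V(\min(x,\theta^*))$ over $[\tau,\tau+1]$. Hence $F\le A^*+uV^*$ on every run.

*Overshoot.* Since $A'=V$, for $0\le x\le h$ we have
$$A(\theta^*+x)=A^*+V^*x+\int_0^x(x-w)\,V'(\theta^*+w)\,dw.$$
Substitute this in (4) and integrate over $x\in[0,h]$:
$$T(\theta^*+h)-C_{opt}\le b\left[2A^*h+V^*h^2-\int_0^h\bigl(1-(h-w)^2\bigr)V'(\theta^*+w)\,dw\right].$$
The last integral is nonnegative, because $h\le1$ and $V'\ge0$. The right side is thus at most $b(2A^*u+V^*u^2)$. This has mean $b(A^*+V^*/3)$ and never exceeds $b(2A^*+V^*)$. Adding the bounds on $F$ proves both claims. □

### 4.3 Approximation guarantee

**THEOREM 1.** *For all nondecreasing costs and all $s^*\le m$, AreaTrain with $b=1$ satisfies*
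$$\mathbb E[C]\le C_{opt}+2\sqrt{W_{s^*}+\tfrac12C_2(s^*)^2}+\tfrac13C_2(s^*). \tag{6}$$
*Consequently its expected ratio is at most*
$$1+2\sqrt\lambda+\lambda/3. \tag{7}$$
*For linear costs its expected ratio is at most*
$$1+\sqrt{2\lambda(1+\lambda)}+\lambda/3. \tag{8}$$
*For any $b\in(0,1]$, both bounds of Lemma 1 hold with $A^*=\sqrt{W_{s^*}/b+C_2(s^*)^2/2}$.*

PROOF. Differentiating (3) gives $2AA'=VT'/b+VV'$. Since $A'=V>0$, this is (4) with equality. Lemma 1 gives (6) and the last statement.

For $b=1$, equation (2) gives $(A^*)^2=\Sigma+C_2(s^*)^2$, where $\Sigma$ is the sum in (2) at $s=s^*$. By monotonicity, $\Sigma\le C_1(s^*)C_2(s^*)$. Hence $(A^*)^2\le\lambda C_{opt}^2$, which proves (7). For linear costs, $\Sigma\le C_1(s^*)C_2(s^*)/2$. Hence $(A^*)^2\le\frac12\lambda(1+\lambda)C_{opt}^2$, which proves (8). □

Informally, $A$ is the expected amount spent on checks so far. With $b=1$, the algorithm leaves a gap of about $2A$ before the next check, and on average half of the last gap is wasted. A sudden rise in validation cost would widen that gap. The term $V^2/2$ in (3) makes such a rise advance the clock by enough to cancel this effect.

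### 4.4 Practical considerations

If the cost of the next label is known, as in [9], the clock can be computed ahead and no pausing is needed. If labeling can be neither predicted nor paused, a check can wait for the current label to finish. This adds at most the cost of the one label in progress at the final tick.

Any nondecreasing upper estimate of $C_2$ may be used, and Theorem 1 then holds with the estimate in place of $C_2$. If check outcomes are not monotone, the upper bounds hold with $s^*$ taken as the smallest size from which all checks pass, since stopping earlier only saves cost.

## 5. OPTIMALITY FOR EACH PAIR OF COSTS

We now fix cost functions defined for all $s\ge1$. Call them *fine-grained* if
$$W_s\to\infty\qquad\text{and}\qquad T_s-T_{s-1}=o(\sqrt{W_s}).$$
A pair $(\alpha,\gamma)$, with $\alpha<\infty$ and $\gamma\le\infty$, is *attainable* if there is an $s_0$ with the following property. For every $m>s_0$, some randomized schedule has, for all $s^*\in(s_0,m]$, expected overhead at most $\alpha\sqrt{W_{s^*}}$ and every-run overhead at most $\gamma\sqrt{W_{s^*}}$.

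**THEOREM 2.** *Fix any fine-grained nondecreasing costs. Every attainable pair satisfies*
$$\alpha\ge z+1/z\quad\text{and}\quad\gamma\ge z+2/z\qquad\text{for some }z\in[1,\sqrt2]. \tag{9}$$
*In particular, $\alpha\ge2$ and $\gamma\ge2\sqrt2$. Conversely, suppose that $C_2(s)=o(\sqrt{W_s})$. Then every pair satisfying both inequalities strictly is attained by AreaTrain with $b=z^{-2}$.*

PROOF. For the converse, apply the last statement of Theorem 1 with $A^*=(z+o(1))\sqrt{W_{s^*}}$. For the lower bound, let $(\alpha,\gamma)$ be attainable.

*Step 1: a continuous target.* Parametrize the staircase by $y=\sqrt W$, and let $y_s=\sqrt{W_s}$. Then $dT/dy=2y/V$. Since $V$ is nondecreasing and $V\le\sqrt2\,y$, for $y\le p$ we have
$$T(p)-T(y)\ge\frac{p^2-y^2}{V(p)},\qquad T(p)-T(y)\ge\sqrt2\,(p-y). \tag{10}$$

Fix $\eta\in(0,1)$. Enlarge $s_0$ so that $T_s-T_{s-1}\le\eta y_s$ for $s>s_0$. By (10), $y_{s-1}\ge(1-\eta)y_s$ for these $s$. Take $m$ with $y_m>y_{s_0}$.

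For $y\in(y_{s_0},y_m]$, let $s$ be the least index with $y_s\ge y$. Let $D(y)$ be the cost of the schedule when $s^*=s$, minus $T(y)$. It exceeds the overhead at $s$ by at most $\eta y_s$. Hence
$$\mathbb E[D(y)]\le\hat\alpha y,\qquad D(y)\le\hat\gamma y,$$
where $\hat\alpha=(\alpha+\eta)/(1-\eta)$ and $\hat\gamma=(\gamma+\eta)/(1-\eta)$.

*Step 2: two inequalities for one schedule.* Fix a schedule in the support. Let $p_0=y_{s_0}$. Let $p_1<\cdots<p_n=y_m$ be the distinct values of $y$ above $p_0$ at which it checks. Put
$$v_i=V(p_i),\quad a_i=\sum_{j=1}^iv_j,\quad c_i=\frac{p_i}{p_{i-1}},\quad \omega_i=1-\frac1{c_i},\quad \sigma_i=\frac{v_i}{p_i-p_{i-1}}.$$
Then $v_i/p_i=\omega_i\sigma_i$. For $y\in(p_{i-1},p_i]$,
$$D(y)\ge a_{i-1}+T(p_i)-T(y). \tag{11}$$

Let $\nu$ be the measure with density $y^{-2}$ on $(p_0,p_n)$ and an atom of mass $1/p_n$ at $p_n$. Then $\nu((p,p_n])=1/p$ for $p_0\le p<p_n$. Also $\int y\,d\nu=H+1$, where $H=\ln(p_n/p_0)$.

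Integrate (11) against $\nu$. For $i<n$, check $i$ contributes $v_i/p_i$ through the terms $a_j$. By (10), the term $T(p_i)-T(y)$ contributes at least
$$\frac1{v_i}\int_{p_{i-1}}^{p_i}\frac{p_i^2-y^2}{y^2}\,dy=\frac{(p_i-p_{i-1})^2}{v_i\,p_{i-1}}=\frac{\omega_ic_i}{\sigma_i}.$$
On the last interval, the second inequality of (10) gives at least $\sqrt2(c_n-1-\ell)\ge\ell^2/\sqrt2$, where $\ell=\ln c_n$. Thus
$$I:=\int D\,d\nu\ \ge\ \sum_{i<n}\omega_i\Bigl(\sigma_i+\frac{c_i}{\sigma_i}\Bigr)+\frac{\ell^2}{\sqrt2}. \tag{12}$$

If $\gamma<\infty$, letting $y\downarrow p_{i-1}$ in (11) and using (10) gives
$$\frac{a_{i-1}}{p_{i-1}}+\frac{c_i+1}{\sigma_i}\le\hat\gamma\qquad(1\le i\le n).$$
Sum these inequalities over $i<n$ with weights $\omega_i$, and add $a_{n-1}/p_{n-1}\le\hat\gamma$. Summation by parts gives
$$\sum_{i<n}a_{i-1}\Bigl(\frac1{p_{i-1}}-\frac1{p_i}\Bigr)+\frac{a_{n-1}}{p_{n-1}}=\sum_{i<n}\frac{v_i}{p_i}.$$
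We obtain
$$\hat\gamma\ \ge\ \sum_{i<n}\omega_i\Bigl(\sigma_i+\frac{c_i+1}{\sigma_i}-\hat\gamma\Bigr). \tag{13}$$

*Step 3: combining them.* Assume either that $t=0$, or that $0<t<1$ and $2\le\gamma<\infty$. Read $t\gamma$ and $t\hat\gamma$ as $0$ when $t=0$. We claim that
$$(1-t)\alpha+t\gamma\ge2\sqrt{1+t}. \tag{14}$$
Let $K=2\sqrt{1+t}-t\hat\gamma$. Since $\eta$ is arbitrary, it suffices to show $(1-t)\hat\alpha\ge K$, and we may assume $K>0$. Our assumption gives
$$K\le2\sqrt{1+t}-2t\le2/\sqrt{1+t}.$$
For $\sigma>0$ and $c\ge1$, the AM–GM and Cauchy–Schwarz inequalities give
$$\sigma+\frac{c+t}{\sigma}-t\hat\gamma\ \ge\ \frac{2(\sqrt c+t)}{\sqrt{1+t}}-t\hat\gamma\ =\ K+\frac{2(\sqrt c-1)}{\sqrt{1+t}}\ \ge\ K\sqrt c.$$
Moreover, $\omega_i\sqrt{c_i}=\sqrt{c_i}-1/\sqrt{c_i}\ge\ln c_i$. Adding $1-t$ times (12) to $t$ times (13) therefore yields
$$(1-t)I+t\hat\gamma\ \ge\ K(H-\ell)+\frac{(1-t)\ell^2}{\sqrt2}\ \ge\ KH-\frac{K^2}{1-t}.$$
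This holds for every schedule in the support, and $\mathbb E[I]\le\hat\alpha(H+1)$. As $m\to\infty$ we have $H\to\infty$, so $(1-t)\hat\alpha\ge K$. This proves (14).

*Step 4: the curve.* Taking $t=0$ gives $\alpha\ge2$ for every attainable pair. If $\gamma\ge3$, then (9) holds with $z=1$.

Otherwise $(\gamma,\gamma)$ is also attainable, so $\gamma\ge2$, and (14) holds for all $t\in[0,1)$. Letting $t\to1$ gives $\gamma\ge2\sqrt2$. Write $\gamma=z_0+2/z_0$ with $z_0\in(1,\sqrt2]$. For $1<z<z_0$ we have $\gamma<z+2/z$. Taking $t=z^2-1$ in (14) gives
$$(1-t)\alpha\ge2z-t(z+2/z)=(1-t)(z+1/z).$$
Letting $z\uparrow z_0$ proves (9). □

For example, let $C_1(s)=s$ and $C_2(s)=s^a$ with $0\le a<1$. Then $W_s\sim s^{1+a}/(1+a)$. AreaTrain has expected overhead at most
$$\Bigl(\frac2{\sqrt{1+a}}+o(1)\Bigr)(s^*)^{(1+a)/2},$$
and no schedule guarantees a smaller constant. A geometric schedule with a fixed base, shifted or not, wastes $\Theta(s^*)$ on labels in the worst case.

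The case $a=0$ has two further consequences, because there $\sqrt{W_{s^*}}\sim\sqrt\lambda\,C_{opt}$. The coefficient $2$ in (7) cannot be lowered. Also, no deterministic schedule achieves the factor $(1+\sqrt\lambda)^2$ for all monotone costs, since this would contradict $\gamma\ge2\sqrt2$.

## 6. LINEAR COSTS

### 6.1 Lower bounds

The next proposition adapts the standard lower bounds for online bidding and search [1, 4, 10]. We include it to measure our bounds against the best possible ones.

**PROPOSITION 1.** *Fix linear costs and $\varepsilon>0$. For all large $m$, every randomized schedule has expected ratio above $\rho(\lambda)-\varepsilon$ for some $s^*$. Every deterministic schedule has ratio above $(1+\sqrt\lambda)^2-\varepsilon$ for some $s^*$.*

PROOF. Scale the costs so that $T_s=s$, and fix a large integer $x_0$. Let $x_1<\cdots<x_n=m$ be the checked sizes above $x_0$, and let $c_i=x_i/x_{i-1}$. If $x\in(x_{i-1},x_i]$ and $s^*=\lceil x\rceil$, then
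$$C\ \ge\ x_i+\lambda\sum_{j=1}^{i-1}x_j\ \ge\ \sum_{j=1}^{i}\bigl(x_j-(1-\lambda)x_{j-1}\bigr). \tag{15}$$
Integrate against the measure $\nu$ of Section 5, now on $(x_0,m]$, with $H=\ln(m/x_0)$. By (1), the result is at least $\sum_j(c_j-1+\lambda)\ge\rho H$. The integral of $\lceil x\rceil$ is at most $(1+1/x_0)(H+1)$. Averaging over schedules proves the first claim.

Suppose that a schedule violates the second claim. Let $g=(1+1/x_0)((1+\sqrt\lambda)^2-\varepsilon)$. Then $1<g<(1+\sqrt\lambda)^2$, as $x_0$ is large. Put $q_i=(x_1+\cdots+x_i)/x_i$ and $q_0=0$. Taking $s^*=x_{i-1}+1$ in (15) gives $c_i+\lambda q_{i-1}\le g$. Hence
$$q_i-q_{i-1}=1-q_{i-1}\Bigl(1-\frac1{c_i}\Bigr)\ge1-\frac{(g-c_i)(1-1/c_i)}{\lambda}\ge1-\frac{(\sqrt g-1)^2}{\lambda}>0.$$
Since $q_{n-1}\le g/\lambda$, the number $n$ is bounded independently of $m$. But $m\le x_0g^n$, which is impossible for large $m$. □

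Expanding $\rho\ln\rho-\rho+1=\lambda$ at $\rho=1$ gives
$$\rho(\lambda)=1+\sqrt{2\lambda}+\lambda/3+O(\lambda^{3/2}).$$
So (8) is optimal up to $O(\lambda^{3/2})$. It follows that the coefficient $2$ in (6) cannot be lowered and that, given this coefficient, neither can $1/3$.

### 6.2 Closing the remaining gap

**THEOREM 3.** *There is one randomized algorithm, using only the information of Section 3.2, with all of the following properties.*

1. *For all nondecreasing costs, its expected ratio is at most $1+2\sqrt\lambda+\lambda/3$.*
2. *If $C_1/C_2$ is constant, and in particular for linear costs, its expected ratio is at most $\rho(\lambda)$.*
3. *If the costs are nondecreasing and $C_2(s)=o(\sqrt{W_s})$, its expected overhead is at most $(2+o(1))\sqrt{W_{s^*}}$.*

PROOF. Let $\mu=C_2(1)/T_1$ and $\kappa=\ln\rho(\mu)\in(0,1]$. We first show that
$$\mu\le\kappa^2\le\frac{2\mu}{1+\mu}. \tag{16}$$
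We have $\mu=(\kappa-1)e^\kappa+1=\kappa^2f(\kappa)$, where $f(\kappa)=\int_0^1xe^{\kappa x}dx$. The function $f$ is increasing and $f(1)=1$, so $\mu\le\kappa^2$. It is also convex, with tangents $\frac12+\frac\kappa3$ at $0$ and $1-(e-2)(1-\kappa)$ at $1$. These are at least $(1+\kappa^2)/2$ on $[0,\frac23]$ and $[\frac23,1]$ respectively. Hence $2\mu\ge\kappa^2(1+\kappa^2)\ge\kappa^2(1+\mu)$, proving (16).

We now define a clock. Its path starts at the origin and follows the ray through $P_1$ for as long as the points $P_s$ lie on it. Suppose that $P_{s+1}$ is the first point off the ray. The path continues along the ray from $P_s$ until $L=C_1(s+1)$ or $V=C_2(s+1)$. It then moves parallel to an axis to $P_{s+1}$, and follows the staircase from there. This path can be traced while labeling, because $C_2(s+1)$ is known.

On the ray, set $A=V/\kappa$. After leaving it, set $d(A^2)=V\,dT+V\,dV$. In both parts let $d\theta=dA/V$. The algorithm runs this clock.

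On the ray, $V=\mu T$, $V'=\kappa V$ and $T'=\kappa T$. So the right inequality of (16) is exactly (4) with $b=1$, and the left one is $A^2\le TV$. After the ray, (4) holds with equality. The inequality $A^2\le TV$ persists, because $V\,dT+V\,dV\le d(TV)$. Lemma 1 now gives property 1.

If $C_1/C_2$ is constant, the path never leaves the ray and $\mu=\lambda$. By (5),
$$\mathbb E[C]\le C_{opt}\int_0^1e^{\kappa u}\,du+\frac{\lambda C_{opt}}{\kappa}=\frac{e^\kappa-1+\lambda}{\kappa}\,C_{opt}=\rho(\lambda)\,C_{opt}.$$
This is property 2.

Finally, $C_2(s)=o(\sqrt{W_s})$ implies $W_s\to\infty$. It also forces some $P_s$ off the ray, since on the ray $W_s\le T_sC_2(s)=C_2(s)^2/\mu$. From that point on, $A(\theta_s)^2-W_s-C_2(s)^2/2$ is constant. Lemma 1 gives property 3. □

### 6.3 Comparison of guarantees

Table 1 evaluates the bounds. The IterTrain column holds on every run, and the others hold in expectation.

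| $r$ | IterTrain [9], linear costs | Bound (7), any monotone costs | Bound (8), linear costs | Theorem 3, linear costs (optimal) |
|---|---|---|---|---|
| 0 | 4.000 | 3.333 | 3.333 | 2.718 |
| 1 | 2.914 | 2.581 | 2.391 | 2.156 |
| 10 | 1.694 | 1.633 | 1.476 | 1.456 |
| 100 | 1.209 | 1.202 | 1.145 | 1.144 |

Table 1: Guaranteed ratios, rounded to three decimals

## 7. RELATED WORK

Geometric sampling schedules for learning were analyzed by Provost et al. [16] and Huang et al. [11]. The model and the theorem improved here are those of Dutt et al. [9]. Weiss and Tian [17] weigh acquisition and training costs against classifier utility. Mahmood et al. [15] plan data collection by minimizing an estimate of expected future cost.

The closest competitive results concern bidding and search. Using one uniform shift for a whole sequence is classical [2, 4, 10, 12]; see also the bidding functions of Degryse et al. [5]. The inverse-square weighting in our lower bounds also comes from this literature [1, 4, 10]. Fixed turn costs are treated by Demaine et al. [6], and affine travel costs by Bose and De Carufel [3]. Trading expected against every-run guarantees follows Dinitz et al. [8]. The frontier of [1, 14] settles that trade-off when labels are free. Theorem 2 settles its leading order in the opposite regime, where checks are cheap, for every fine-grained pair of costs.

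Inspection theory studies a similar balance between checking and delay. Keller [13] describes frequent checks by a continuous density, which is a forerunner of our clock, and also gives a minimax solution. Diamond [7] finds randomized minimax policies for a fixed number of inspections on a finite interval.

To our knowledge, the clock (3), the cancellation in Lemma 1, the bound (6) for unknown monotone costs, and Theorem 2 are new.

## 8. CONCLUSION

Linear costs and a known cost ratio are not needed for the guarantee of iterative training, once that guarantee is taken in expectation. A schedule driven by the area under the observed cost curve achieves a smaller factor for all nondecreasing costs. Its leading constant is optimal for each fine-grained pair of costs with cheap checks, and a variant is also exactly optimal for linear costs.

We have not determined the exact optimum for nonproportional costs with $C_2(s)$ of the same order as $\sqrt{W_s}$. Our algorithms also rely on knowing the next validation cost, or an upper estimate of it. Both points are left for future work.
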